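# ON THE NUMBER OF PIXELS FOR IMAGE COMPLETION USING AN ENSEMBLE OF INCOHERENT DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many uniformly random pixels determine every $n$-pixel patch that is $\tau$-sparse in some dictionary of an ensemble. For one pair of supports with largest leverage score $\alpha$, the analysis of Miandji and Unger requires about $n\alpha\log\tau$ pixels. We consider all pairs at once, for polynomially many dictionaries with unit-norm atoms, bounded operator norms and mutual coherence $\mu$. We prove that $n\alpha\min\{\tau,1+\mu^2\tau^2\}$ pixels suffice, up to logarithmic factors, even when sets of $2\tau$ atoms are singular or arbitrarily ill-conditioned. Whenever $n\alpha\gtrsim\tau\log n$ and $\mu\gtrsim\sqrt{\log n/n}$, we construct two orthonormal bases showing that this number, capped at $n$, is optimal up to logarithmic factors.

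*Index Terms*— compressed sensing, image completion, mutual coherence, uniqueness conditions, lower bounds

## 1. INTRODUCTION

In nonlocal image completion, each patch is sparse in one of several dictionaries, and the decoder does not know which. Miandji and Unger [1] analyzed uniqueness in this model through the rank-preserving condition of blind compressed sensing [2]. Their bound is governed by a leverage score $\alpha$. They also attributed the weaker performance of one trained ensemble to coherence among its dictionaries, which does not appear explicitly in the bound.

In this paper we determine, up to logarithmic factors and in the range stated above, the worst-case price of this coherence. It is the factor $\min\{\tau,1+\mu^2\tau^2\}$. Thus the count of [1] essentially extends to all patches when $\mu\lesssim1/\tau$. When $\mu\gtrsim1/\sqrt\tau$, a union bound over supports is essentially the best possible analysis. In between, we improve on the union bound by a polynomial factor and show that the improvement is optimal.

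**Notations** - We write $X_i$ for a column of $X$, $X_I$ for the columns indexed by $I$, and $x_I$ for the restriction of a vector. Unmarked norms are Euclidean or operator norms, and $\mathbb R^I$ is a coordinate subspace. We set $\ell=\log(8n)$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A net of a set need not lie in the set.

## 2. PROBLEM DEFINITION

Let $\Psi=\{D_1,\dots,D_K\}$ be real dictionaries with $n$ rows, and let $1\le\tau\le n$. Throughout, every dictionary has unit-norm columns and operator norm at most 2, and hence at most $4n$ columns. This includes orthonormal bases and unit-norm tight frames that are up to four times overcomplete.

**Definition 1.** *A* pair space *is the range of $[A_I,B_J]$, where $A,B\in\Psi$ may coincide and $|I|,|J|\le\tau$. The* leverage *of a subspace $V$ is*
$$\alpha(V)=\max_{0\ne f\in V}\|f\|_\infty^2/\|f\|^2 .$$

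This is the largest squared row norm of an orthonormal basis of $V$, which is the parameter of [1].

**Definition 2.** *Let $1\le\kappa\le n$ and $0<\mu\le1$. We call $\Psi$ a* $(\kappa,\mu)$-ensemble *if $n\alpha(V)\le\kappa$ for every pair space, and any two different columns of $[D_1,\dots,D_K]$ have inner product at most $\mu$ in modulus.*

The *spike ensemble* observes $p_\Lambda$, where $\Lambda$ is a uniformly random set of $m\le n$ pixels.

**Definition 3** ([2]). *The mask $\Lambda$ is* $\tau$-rank preserving *if no nonzero vector of a pair space vanishes on $\Lambda$.*

Equivalently, two different patches, each $\tau$-sparse in some dictionary, never agree on $\Lambda$.

## 3. UNIQUENESS

We first review what is known. The proof of [1, Theorem 2] shows that one fixed $r$-dimensional pair space loses rank with probability at most $re^{-m/\kappa}$; see also [3]. Definition 3 concerns all pair spaces, and a union bound then requires $m\gtrsim\kappa(\tau\ell+\log K)$. Bounds for general unions of subspaces are discussed in [4].

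Counts nearly linear in $\tau$ are known for bounded orthonormal systems [5, 6], under lower Riesz bounds [7, 8, 9], and for frames with a small localization factor [10]. Coherence gives a lower Riesz bound for $[A_I,B_J]$ only when $\mu\tau\lesssim1$. In the other direction, subsampled Hadamard matrices need order $\tau\log\tau\log(n/\tau)$ rows in a wide range [11], which is still nearly linear.

Our first result assumes neither a lower Riesz bound nor localization.

**Theorem 1.** *Let $\Psi$ be a $(\kappa,\mu)$-ensemble, $0<\delta<1$, and $\Gamma=\min\{\tau,1+\mu^2\tau^2\}$. If*
$$m\ge C\kappa\ell\left(\Gamma\ell^9+\log(K/\delta)\right),\tag{1}$$
*then with probability at least $1-\delta$, every $f$ in every pair space satisfies*
$$\|f_\Lambda\|^2\ge\frac{m}{192\,n}\|f\|^2.\tag{2}$$
*In particular, $\Lambda$ is $\tau$-rank preserving.*

Inequality (2) also covers noise. Suppose that $p$ and $p_*$ are $\tau$-sparse in members of $\Psi$, and that $p_*$ fits the data $p_\Lambda+e$ at least as well as $p$ does. Then $\|p_*-p\|\le28\sqrt{n/m}\,\|e\|$.

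The main step is to confine all ill-conditioning to a short list of small sets of atoms.

**Definition 4.** *For a matrix $M$, an index set $T$* settles *an index set $S$ if $\|x_{T^c}\|\le6\|Mx\|$ for every $x$ supported on $S\cup T$.*

**Theorem 2** (Containers). *Let $M\in\mathbb R^{n\times N}$ have unit-norm columns, $N\le8n$, $\|M\|\le3$, and mutual coherence at most $\mu\in[1/\tau,1]$. There are at most $\exp(C\mu^2\tau^2\ell^9)$ sets, each of size at most $C\tau\ell^2$, such that every $S$ with $|S|\le2\tau$ is settled by one of them.*

We need three lemmas. The first combines the perceptron argument [12] with Maurey's empirical method [13].

**Lemma 1.** *Consider at most $8n$ pairs $(a_i,\phi_i)$ with $\|a_i\|\le1$ and $\phi_i\in[-1,1]^N$, where $N\le8n$. For every $\epsilon>0$, the set*
$$\{(\langle w,a_i\rangle+\langle z,\phi_i\rangle)_i:\ \|w\|\le1,\ \|z\|_1\le1\}$$
*has an $\epsilon$-net in the maximum norm of size at most $\exp(C\ell^2/\epsilon^2)$.*

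*Proof.* For $\epsilon\ge2$, use $\{0\}$. Otherwise put $\eta=\epsilon/2$ and start from $\tilde w=0$. While some $|\langle w-\tilde w,a_i\rangle|$ exceeds $\eta$, add $\pm\eta a_i$ to $\tilde w$, with the sign of that inner product. Each step decreases $\|w-\tilde w\|^2$ by at least $\eta^2$, so there are at most $(16n+1)^{1/\eta^2}$ outcomes.

Next, $z$ is the mean of a random vector that is zero or a signed coordinate vector. By Hoeffding's inequality, some average $\tilde z$ of $\lceil C\ell/\eta^2\rceil$ such vectors satisfies $\max_i|\langle z-\tilde z,\phi_i\rangle|\le\eta$. There are at most $\exp(C\ell^2/\eta^2)$ such averages. ∎

Fix $M$ as in Theorem 2 and a number $L\ge1$, chosen below. Put
$$E=M^\top M-\mathrm{Id},\qquad b=\min\{N,18\tau L\},\qquad\theta=\mu^2b.$$
Note that $\theta\le8n$, and that $|S\cup T|\le2b$ whenever $|S|\le2\tau$ and $|T|\le b$.

Let $P_T$ be the orthogonal projection onto the range of $M_T$, and let $r_i(T)=\|P_TM_i\|^2$. This quantity increases with $T$. Let $W_T$ be the span of the left singular vectors of $M_T$ with singular values in $(0,1/2)$.

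**Lemma 2.** *If $|T|\le b$, then:*

*(a) $\dim W_T\le2\theta b$.*

*(b) For every $x$ we can write $Mx=w+Mz$, where $w\in W_T$, $z_{T^c}=x_{T^c}$, $\|w\|\le\|M_Tx_T\|$ and $\|z_T\|\le2\|M_Tx_T\|$.*

*(c) $\sum_{i\notin T}(r_i(T)-4\theta)_+\le18\theta b$.*

*Proof.* Each singular value below $1/2$ gives an eigenvalue below $-3/4$ of the $T\times T$ block of $E$. That block has squared Frobenius norm at most $\theta b$, which proves (a).

For (b), let $w$ be the projection of $M_Tx_T$ onto $W_T$, and apply the pseudoinverse of $M_T$ to the remainder.

For (c), let $\Pi$ project onto $W_T$. If $i\notin T$, then
$$r_i(T)\le\|\Pi M_i\|^2+4\|M_T^\top M_i\|^2\le\|\Pi M_i\|^2+4\theta.$$
Finally, $\sum_i\|\Pi M_i\|^2\le9\dim W_T$. ∎

For $i\notin T$, define the weight $\omega_i=\theta+r_i(T)$, and write $\omega(X)=\sum_{i\in X}\omega_i$. The next lemma locates part of an unsettled support, using a number of bits comparable to the weight located.

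**Lemma 3.** *Let $|T|\le b$. There is a prefix-free code, depending only on $T$, that assigns a message to every $S$ with $|S|\le2\tau$. If $T$ settles $S$, the message is "done" and has one bit. Otherwise it has at most $C\ell^2/t^2$ bits, and specifies a number $t>0$ and a set $X\subset T^c$ with*
$$\omega(X\cap S)\ge\frac{c_1}{\ell t^2},\qquad\omega(X)\le\frac{21}{t^2}.\tag{3}$$
*The constants $C$ and $c_1\le1$ do not depend on $L$.*

*Proof.* If $S$ is not settled, take $x$ supported on $S\cup T$ with $\|x_{T^c}\|=1$ and $\|Mx\|<1/6$. Then $\|M_Tx_T\|\le19/6$. Lemma 2(b) gives $Mx=w+Mz$ with $\|w\|\le4$, $\|z\|\le7$ and $\|z\|_1\le10\sqrt b$. Put
$$g=(M^\top w+Ez)_{T^c}=(M^\top Mx)_{T^c}-x_{T^c}.$$
Since $\|M^\top Mx\|\le1/2$, we have $\|g\|\le3/2$ and $\|g_{S\setminus T}\|\ge1/2$.

For $i\notin T$, let
$$y_i=\frac{g_i}{\sqrt{\omega_i}}=\Big\langle w,\frac{P_TM_i}{\sqrt{\omega_i}}\Big\rangle+\Big\langle\frac z{\sqrt b},\frac{\sqrt b\,E_i}{\sqrt{\omega_i}}\Big\rangle.$$
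Then $|y_i|\le14$, and $y/10$ lies in a set of the form in Lemma 1 that depends only on $T$.

The indices of $S\setminus T$ with $|y_i|<1/(16n)$ contribute at most $2\tau(\theta+1)/(16n)^2<1/8$ to $\|g_{S\setminus T}\|^2$. Hence there is a power of two $t\in[1/(32n),8]$ for which those with $t\le|y_i|<2t$ contribute at least $c/\ell$. Their weight is at least $c/(4\ell t^2)$.

Take $\tilde y$ with $\|y-\tilde y\|_\infty\le t/3$ from a fixed net supplied by Lemma 1, and set $X=\{i:|\tilde y_i|\ge2t/3\}$. This set contains every $i$ with $|y_i|\ge t$, which gives the first bound in (3). On $X$ we have $|y_i|\ge t/3$, so $\omega(X)\le9\|g\|^2/t^2\le21/t^2$.

The message consists of a flag bit, a fixed-length field for $t$, and the index of $\tilde y$ in a field whose length depends on $t$. ∎

Lemma 3 may have to be applied many times, because the coefficients can occupy many scales. We therefore enlarge $T$ using random thresholds, so that an index outside $T$ always has a fair chance of staying outside. A single application of Lemma 2(c), to the final set, then pays for all rounds.

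*Proof of Theorem 2.* Set $\gamma=c_1/(42\ell)$ and $L=3\ell/\gamma$, so that $L=O(\ell^2)$. Let $\mathcal F_0$ be any nonempty family of sets of size at most $2\tau$. We will find one set that settles a large fraction of $\mathcal F_0$.

*The process.* Draw $S$ uniformly from $\mathcal F_0$. Independently, draw thresholds $u_i=(1+\xi_i)/L$, where the $\xi_i$ are independent standard exponential variables. Let $q_i(k)$ denote the fraction of members of $\mathcal F_k$ that contain $i$. Start with $T_0=\{i:q_i(0)\ge u_i\}$.

Given $T_k$, compute the message of $S$ from Lemma 3. Let $\mathcal F_{k+1}$ consist of the members of $\mathcal F_k$ with the same message. If the message is "done", put $T_{k+1}=T_k$ and stop. Otherwise put
$$T_{k+1}=T_k\cup\{i:q_i(k+1)\ge u_i\}.$$
Also stop if the current set has more than $16\tau L$ elements, or after $N+1$ rounds. Call the final set $T_*$.

Since $\sum_iq_i(k)\le2\tau$ and $u_i\ge1/L$, at most $2\tau L$ indices enter at a time. Hence $|T_*|\le b$ always.

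For fixed thresholds, the messages successively refine a partition of $\mathcal F_0$. Thus $q_i(k)$, kept constant after stopping, is a nonnegative martingale. The maximal inequality gives $\mathbb P\{i\in T_*\}\le Lq_i(0)$, and so
$$\mathbb E|T_*|\le2\tau L.\tag{4}$$

*Outside indices may stay outside.* Condition on all messages and sets up to $T_k$, and suppose $i\notin T_k$. We claim that
$$\mathbb P\{i\notin T_*\mid\text{history}\}\ge\frac1{6L}.\tag{5}$$
This is trivial if the process has stopped. Otherwise the history determines $\mathcal F_0,\dots,\mathcal F_k$, and it is exactly the event that $S\in\mathcal F_k$ and each threshold lies in a prescribed interval. Conditionally, $S$ is therefore uniform on $\mathcal F_k$ and independent of the thresholds.

By memorylessness, $u_i=a+\xi/L$ with $\xi$ standard exponential, where
$$a=\max\{1/L,q_i(0),\dots,q_i(k)\}\le1.$$
Now fix all thresholds. The martingale subsequently reaches $u_i$ with probability at most $a/u_i\le L/(L+\xi)$. Since $\mathbb E[\xi/(L+\xi)]\ge e^{-1}/(L+1)$, (5) follows.

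*Total weight.* Let $R_i$ be the largest value of $(r_i(T_k)-4\theta)_+$ over the times when $i\notin T_k$, or zero if there are none. For $\lambda>0$, apply (5) at the first time when $i\notin T_k$ and $r_i(T_k)>4\theta+\lambda$. Since $r_i$ is monotone,
$$\mathbb P\{R_i>\lambda\}\le6L\,\mathbb P\{i\notin T_*,\ r_i(T_*)>4\theta+\lambda\}.$$
Integrating in $\lambda$, summing over $i$ and using Lemma 2(c), we get
$$\mathbb E\sum_iR_i\le108L\theta b.\tag{6}$$

Also, $\mathbb P\{\max_iu_i>\gamma\}\le Ne^{1-3\ell}\le1/8$. By (4), (6) and Markov's inequality, with probability at least $5/8$,
$$|T_*|\le16\tau L,\qquad\sum_iR_i\le864L\theta b,\qquad\max_iu_i\le\gamma.\tag{7}$$

*Total length.* Assume (7), and consider a round that starts from $T_k$ and has message $(t,X)$. Every member of $\mathcal F_{k+1}$ satisfies (3), so
$$\sum_{i\in X}\omega_iq_i(k+1)\ge\frac{c_1}{\ell t^2}.$$
Indices with $q_i(k+1)<\gamma$ contribute at most $21\gamma/t^2$, which is half of the right-hand side. All other indices of $X$ enter $T_{k+1}$. Hence
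$$\omega(T_{k+1}\setminus T_k)\ge\frac{c_1}{2\ell t^2}.$$

In particular, the set grows in each such round. Together with (7), this forces the process to end with "done", so $T_*$ settles $S$.

Moreover, each message before the last has length at most $C\ell^3$ times the entering weight. An index enters only once, with weight at most $5\theta+R_i$. The total length is therefore at most
$$1+C\ell^3(5\theta b+864L\theta b)\le H:=C\mu^2\tau^2\ell^9.$$

*Counting.* Fix thresholds for which (7) holds for at least half of $\mathcal F_0$. The concatenated messages can now be decoded in order, and they determine $T_*$. There are fewer than $2^{H+1}$ strings of length at most $H$. Hence one set of size at most $b$ settles at least a fraction $2^{-H-2}$ of $\mathcal F_0$.

Start with all supports, of which there are at most $(N+1)^{2\tau}$. Remove the settled ones and repeat. After $C2^H\tau\ell$ repetitions none remain. ∎

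A property like Definition 4 appears in Kelner et al. [14, Lemma 2.4], who also grow their set iteratively. For sparsity $s$ and a Gram matrix with $d$ small eigenvalues, they obtain one set of size $(7s)^{2s+1}d$. For two bases $d\ge n$, so that bound does not help here. Controlling rank by coherence, as in Lemma 2(a), is familiar from [15]. The term "container", and the idea of encoding a container by a short description, come from [16].

*Proof of Theorem 1.* Fix $A,B\in\Psi$, and put $M=[A,B]$, or $M=A$ if they coincide. Let $\mathcal S$ consist of the vectors $F=\sqrt n f$, where $f$ is a unit vector in a pair space formed from $A$ and $B$. Then $\|F\|_\infty\le\sqrt\kappa$.

Call the powers of two in $[1/2,\sqrt\kappa]$ *levels*. There are at most $\ell$ levels. We claim that for each level $t$, the set $\mathcal S$ has a $(t/3)$-net $\mathcal N_t$ in the maximum norm with
$$\log|\mathcal N_t|\le C\kappa\Gamma\ell^9/t^2.\tag{8}$$

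If $\Gamma=\tau$, take Euclidean $(1/6)$-nets in all the pair spaces. Together they have at most $\exp(C\tau\ell)$ elements, as required.

Otherwise replace $\mu$ by $\max\{\mu,1/\tau\}$, so that $\mu^2\tau^2\le\Gamma$, and apply Theorem 2. Write $f=Mx$ with $x$ being $2\tau$-sparse, and let the container $T$ settle its support. Then $\|x_{T^c}\|\le6$ and $\|M_Tx_T\|\le19$. By Lemma 2(b),
$$f=w+Mz,\quad w\in W_T,\quad\|w\|\le19,\quad\|z\|\le39,\quad\|z\|_1\le C\ell\sqrt\tau.$$
By Theorem 2 and Lemma 2(a), at most $\exp(C\Gamma\ell^9)$ choices specify $T$ and approximate $\sqrt n w$ within $1/12\le t/6$.

To approximate $\sqrt nMz$, let $v$ be row $j$ of $M_I$, where $|I|\le\tau$. The vector $M_Iv$ lies in a pair space, has norm at most $3\|v\|$, and has $j$th entry $\|v\|^2$. Hence $n\|v\|^2\le9\kappa$. Each row of $\sqrt nM$ therefore splits into its $\tau$ largest entries, of norm at most $3\sqrt\kappa$, and a remainder whose entries are at most $3\sqrt{\kappa/\tau}$ in modulus.

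Thus $\sqrt nMz/(C\ell\sqrt\kappa)$ lies in a fixed set of the form in Lemma 1. Approximating $\sqrt nMz$ within $t/6$ takes at most $\exp(C\kappa\ell^4/t^2)$ choices. This proves (8).

For $\tilde F\in\mathcal N_t$, consider $X=\{j:|\tilde F_j|\ge2t/3\}$, and keep only the sets with $|X|\ge n/(16\ell t^2)$. The Chernoff bound, which is valid without replacement [17], gives
$$\mathbb P\{|\Lambda\cap X|<m|X|/(2n)\}\le e^{-m|X|/(8n)}\le e^{-m/(128\ell t^2)}.$$
By (1) and (8), with probability at least $1-\delta$ none of these events occurs, for any level or pair of dictionaries.

Now take $F\in\mathcal S$, and let $\pi_t$ be the fraction of pixels with $|F_j|\ge t$. Since $1\le1/4+4\sum_tt^2\pi_t$, the levels with $t^2\pi_t\ge1/(16\ell)$ contribute at least $1/8$ to $\sum_tt^2\pi_t$.

At such a level, the set $X$ of a net point approximating $F$ has at least $\pi_tn$ elements, and $|F_j|\ge t/3$ on it. So at least $m\pi_t/2$ sampled pixels have $|F_j|\ge t/3$. Since $\sum_{t\le3|F_j|}t^2\le12F_j^2$, we conclude that
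$$12\|F_\Lambda\|^2\ge\frac m2\cdot\frac18,$$
which is (2). ∎

## 4. NON-UNIQUENESS

We now show that two orthonormal bases already force the factor $\Gamma$, up to a logarithm.

**Theorem 3.** *Let $C\tau\ell\le\kappa\le n$ and $C\sqrt{\ell/n}\le\mu\le1$, and put $\Gamma'=\min\{\tau,1+\mu^2\tau^2/\ell\}$. There is a $(\kappa,\mu)$-ensemble of two orthonormal bases of $\mathbb R^n$ such that, for every $m$,*
$$\mathbb P\{\Lambda\text{ is }\tau\text{-rank preserving}\}\le\frac{Cm}{\min\{n,\kappa\Gamma'\}}.\tag{9}$$

We start from two bases that share many sparse patches. A small rotation then separates each shared patch into two patches that differ on few pixels. The difficulty is to keep the leverage of *every* pair space small, and the next two lemmas serve this purpose.

**Lemma 4.** *Let $d\ge1$ and $d'=\lceil d/2\rceil$. Index $\mathbb R^{2d}$ by $(j,\sigma)\in\{1,\dots,d\}\times\{0,1\}$. There is a $d$-dimensional subspace $W_0$ whose $d$-sparse vectors form finitely many lines, one for each $d'$-subset $Z\subset\{1,\dots,d\}$. For a nonzero vector on line $Z$, entry $(j,1)$ is nonzero exactly when $j\in Z$, and these entries agree in modulus within a factor of two.*

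*Proof.* Take nodes $3^j+\sigma\epsilon$ with $0<\epsilon<1/d$, and put $\zeta=\sum_j3^j+(d-d')\epsilon$. Let $W_0$ consist of the values at the nodes of the polynomials
$$a(y^d-\zeta y^{d-1})+(\text{terms of degree at most }d-2),$$
with entry $(j,\sigma)$ divided by $\epsilon\prod_{i\ne j}(3^j-3^i)$.

A nonzero vector is $d$-sparse exactly when its polynomial has $d$ roots among the nodes. A set of $d$ nodes is such a root set exactly when its sum is $\zeta$.

If $n_j\in\{0,1,2\}$ roots come from pair $j$, then $d\epsilon<1$ forces $\sum n_j3^j=\sum3^j$. Hence every $n_j=1$, and exactly $d'$ roots have $\sigma=0$. Their indices form $Z$, and every $Z$ occurs. For the monic polynomials, all nonzero entries tend to 1 in modulus as $\epsilon\to0$. ∎

Encoding a subset sum by a missing power is a known device in hardness proofs; see [18]. Clustering the nodes is what makes all the sparse vectors flat.

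**Lemma 5.** *Let $h$ have $s$ nonzero entries, which agree in modulus within a factor of two. If $\alpha(V)\le1/(4s)$, then $h\notin V$ and $\alpha(V+\mathbb Rh)\le9/s$.*

*Proof.* For $v\in V$ we have $|\langle v,h\rangle|\le\|v\|\|h\|/2$. Hence $h\notin V$ and $\|v\|^2+\|h\|^2\le2\|v+h\|^2$. By Cauchy–Schwarz, $\|v+h\|_\infty^2\le(\frac1{4s}+\frac4s)(\|v\|^2+\|h\|^2)$. ∎

*Proof of Theorem 3.* We use concentration on the sphere [19] in the following form. If $v$ is a uniform unit vector in $\mathbb R^D$ and $\Pi$ is an orthogonal projection of rank $r$, then
$$\mathbb P\{\|\Pi v\|>(\sqrt r+t)/\sqrt D\}\le2e^{-ct^2}.\tag{10}$$

Let $d_0=\min\{\tau,c_0\mu^2\tau^2/\ell,n/\kappa\}$ for a small constant $c_0$. Assume first that $d_0\ge1$. Set $\beta=\lceil\tau/d_0\rceil$ and $d=\lfloor\tau/\beta\rfloor$, so that $d_0/4\le d\le d_0$.

*Two bases with shared patches.* Form $W\subset\mathbb R^n$ by repeating each coordinate of $W_0$ exactly $\beta$ times and padding with zeros. Its $\tau$-sparse vectors are precisely the lines of Lemma 4. A subspace inside finitely many lines has dimension at most one, so $\dim(W\cap\mathbb R^I)\le1$ whenever $|I|\le\tau$.

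Let $Y$ be spanned by the indicators of $d$ disjoint groups of $\beta$ coordinates. Their union $J_0$ has size at most $\tau$. Both $W$ and $Y$ have leverage at most $1/\beta$.

Let $U$ be the direct sum of independent uniform isometries $Y\to W$ and $Y^\perp\to W^\perp$. Applying (10) with $r=1$ to each summand shows that, with positive probability,
$$\max_{i,j}|U_{ij}|\le C\sqrt\ell\Big(\frac1{\beta\sqrt d}+\frac1{\sqrt n}\Big)\le\frac\mu2.\tag{11}$$
The last step uses $1/(\beta\sqrt d)\le2\sqrt{d_0}/\tau$, a small $c_0$, and the hypothesis on $\mu$.

Write $J'=J\cup J_0$. Almost surely, for all $|I|,|J|\le\tau$,
$$\mathbb R^I\cap U\mathbb R^{J'}=\mathbb R^I\cap W.\tag{12}$$
Indeed, $U\mathbb R^{J'}$ is the sum of $W$ and a uniform subspace of $W^\perp$ of dimension at most $2\tau$. Since $n-d\ge3\tau$, that subspace meets the projection of $\mathbb R^I$ onto $W^\perp$ only at zero. Fix $U$ satisfying (11) and (12).

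Take a uniform orthogonal matrix $A$, and put $B^0=AU$. For each pair space $V$ of $\{A,B^0\}$, let $V^+=V+\operatorname{range}B^0_{J_0}$. These are at most $3(n+1)^{2\tau}$ spaces, each uniformly distributed and of dimension at most $3\tau$. By (10) with $t=C\sqrt{\tau\ell}$, we can fix $A$ so that all of them satisfy
$$\alpha(V^+)\le C\tau\ell/n\le\kappa/(44n).\tag{13}$$

*The rotation.* Choose disjoint pixel sets $X_1,\dots,X_d$, each of size $s_0=\lceil10n/(\kappa d')\rceil$. Then $s=d's_0$ lies in $[10n/\kappa,11n/\kappa]$, and the sets fit because $ds_0\le22n/\kappa\le n$. Define a linear map on $AW$ by
$$G(Aw)=\sum_jw_{(j,1)}\mathbf 1_{X_j}.$$
If $w\ne0$ is on line $Z$, then $G(Aw)$ has support $\bigcup_{j\in Z}X_j$ and meets the condition on $h$ in Lemma 5.

For small $\eta>0$, choose orthogonal matrices $R_\eta\to\mathrm{Id}$ that map $AW$ onto $\{v+\eta Gv:v\in AW\}$. Gram–Schmidt provides such matrices. Put $B=R_\eta B^0$. By (11), the coherence of $\{A,B\}$ is at most $\mu$ for small $\eta$.

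*Leverage.* Pair spaces from a single basis have leverage below $\kappa/n$ for small $\eta$, by (13) and continuity. For mixed pairs, consider the larger space $V_\eta=\operatorname{range}[A_I,B_{J'}]$, and let $V^+=\operatorname{range}[A_I,B^0_{J'}]$.

If $W\cap\mathbb R^I=\{0\}$, the columns of $[A_I,B^0_{J'}]$ are independent by (12). Hence $V_\eta\to V^+$.

Otherwise $W\cap\mathbb R^I=\mathbb Rw$ is one of our lines. With $v=Aw$, we have
$$v\in\operatorname{range}A_I,\qquad v+\eta Gv\in\operatorname{range}B_{J_0}.\tag{14}$$
Thus $V_\eta$ contains $Gv$, as well as vectors converging to a basis of $V^+$. Lemma 5 and (13) give $Gv\notin V^+$, while (12) gives $\dim V_\eta\le\dim V^++1$. Therefore $V_\eta\to V^++\mathbb RGv$, whose leverage is at most $9/s\le0.9\kappa/n$.

Leverage is continuous among subspaces of equal dimension, and there are finitely many $I,J$. So $\{A,B\}$ is a $(\kappa,\mu)$-ensemble for some $\eta>0$.

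*Ambiguity.* Suppose that $\Lambda$ misses $d'$ of the sets $X_j$, indexed by $Z$. Take $w\ne0$ on line $Z$, and let $I$ be its support. The two patches in (14) are different, are $\tau$-sparse in $A$ and $B$ respectively, and agree on $\Lambda$.

A rank-preserving mask must therefore meet more than $d/2$ of the sets. The expected number met is at most $ds_0m/n$. By Markov's inequality, the probability of success is at most $2s_0m/n\le44m/(\kappa d)$. Since $\kappa d\ge c\min\{n,\kappa\Gamma'\}$, this gives (9).

*The case $d_0<1$.* Here $\Gamma'\le1+1/c_0$. Choose any orthogonal $U$ with entries at most $\mu$ in modulus, which exists by (10). Put $J_0=\{1\}$, and choose $A$ and $B^0=AU$ satisfying (13).

Let $h$ be the normalized indicator of $\lceil10n/\kappa\rceil$ pixels, and let $R$ be the Householder reflection exchanging $B^0_1$ and $h$. Since $RV\subset V^++\mathbb Rh$, Lemma 5 shows that $\{RA,RB^0\}$ is a $(\kappa,\mu)$-ensemble. One of its atoms is $h$, and $\Lambda$ meets the support of $h$ with probability at most $11m/\kappa$. ∎

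## 5. CASE STUDIES

We evaluate the bounds in three settings, with $K$ and $1/\delta$ polynomial in $n$.

First, let $\mu\ge C\sqrt{\ell/\tau}$ and $C\tau\ell\le\kappa\le n/\tau$. Theorem 3 shows that order $\kappa\tau$ pixels can be necessary. At $m=C\kappa\log\tau$, the probability of success can be as small as $O(\log\tau/\tau)$. Hence the probability in [1, Theorem 2] cannot hold for all supports simultaneously, even if $\alpha$ is maximized over them.

Second, consider nearly optimal parameters $\mu=C\sqrt{\ell/n}$ and $\kappa=C\tau\ell\le n$. Up to logarithmic factors, the worst-case number of pixels is
$$\min\{n,\ \tau+\tau^3/n\}.$$
The union bound and the Riesz bound supplied by coherence both stop being useful near $\tau=\sqrt n$. The true exponent is $2/3$. For $\tau\le n^{2/3}/\ell^5$, a vanishing fraction of the pixels suffices for every such ensemble. For $\tau\ge n^{2/3}$, some such ensemble needs a constant fraction.

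Third, the leverage hypothesis cannot be replaced by flat atoms and low coherence. Let $n=\tau^2$, where $\tau\ge4$ is a power of two. Take a skew-Hadamard matrix $\mathrm{Id}+\Sigma$ of order $\tau$, so that $\Sigma^\top=-\Sigma$ and $Q=(\mathrm{Id}+\Sigma)/\sqrt\tau$ is orthogonal. With indices modulo $\tau$, define
$$A_{(j,k)}=\sum_iQ_{ik}\,e_i\otimes Qe_j,\qquad B_{(j,k)}=\sum_iQ_{ik}\,e_i\otimes Q^\top e_{j+i}.$$
These are orthonormal bases with entries $\pm1/\sqrt n$. The rows of $(Q^\top)^2=((2-\tau)\mathrm{Id}-2\Sigma)/\tau$ have absolute sum below 3, so the coherence is below $3/\sqrt n$.

However, $e_i\otimes Qe_j$ is $\tau$-sparse in $A$, and $-e_i\otimes Q^\top e_j$ is $\tau$-sparse in $B$. Their difference is $(2/\sqrt\tau)\,e_i\otimes e_j$. Thus $\alpha=1$, and omitting any single pixel destroys uniqueness.

## 6. CONCLUSIONS

For $\kappa\gtrsim\tau\log n$, $\mu\gtrsim\sqrt{\log n/n}$ and polynomially many dictionaries of bounded norm, the worst-case number of random pixels for unique completion is $\min\{n,\kappa\tau,\kappa(1+\mu^2\tau^2)\}$, up to logarithmic factors. Our upper and lower bounds differ by at most $O(\log^{11}n)$, a gap we have not tried to optimize. The results concern identifiability and stability, and do not provide an efficient decoder. The lower bound applies to uniformly random masks, and we leave open how much a mask designed for the ensemble can gain.
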